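\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bk}{\bm{\kappa}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\DeclareMathOperator*{\argmax}{arg\,max}

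\title{Near-Optimal Work and Depth for Primal-Dual\\ Semidefinite Programming with Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the matrix-vector complexity of unit-trace semidefinite programs whose feasibility gap is measured in the Euclidean norm.
The cost matrix and the constraint map are black boxes of norm at most one, and a dual solution is assumed to lie in the unit ball.
We give a randomized primal-dual method that reaches accuracy $\epsilon$ with $\tO(\epsilon^{-5/2})$ products, arranged in $\tO(\epsilon^{-1})$ adaptive rounds.
It replaces the eigenvector computation of each iteration by short updates with a random complex step-size.
We then prove that both exponents are optimal, even if only the optimal value is wanted.
In dimension polynomial in $1/\epsilon$, every randomized algorithm needs $\Omega(\epsilon^{-5/2})$ products, and every algorithm that makes polynomially many products needs $\Omega(\epsilon^{-1})$ rounds.
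\end{abstract}

\section{Introduction}

We study semidefinite programs (SDPs) written as
\begin{equation}\label{eq:P}\tag{P}
 f_\star=\min_{\bm X\in\mathcal X}\ \ip{\bm C}{\bm X}\quad\mathrm{s.t.}\quad \cA\bm X-\bm b\in\cK,
 \qquad \mathcal X=\{\bm X\in\Sym^n:\bm X\succeq0,\ \tr\bm X=1\},
\end{equation}
where $\cA:\Sym^n\to\R^m$ is linear and $\cK\subseteq\R^m$ is convex and compact.
Prakhya, Wang and Yurtsever~\citep{prakhya2026} solve problems of this form by taking adaptive subgradient steps in the dual and averaging the outputs of a Fenchel-type oracle.
On a nonsmooth dual they need $\tO(\epsilon^{-2})$ oracle calls.
For \eqref{eq:P}, each call is an extreme eigenvector computation, which the Lanczos method performs to accuracy $\epsilon$ with $\tO(\epsilon^{-1/2})$ matrix-vector products.
The resulting count is $\tO(\epsilon^{-5/2})$ products, made one after another.
The same count appears in the analysis of SketchyCGAL~\citep{yurtsever2021}.

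Each of the two factors is known to be necessary on its own, but this does not make their product necessary.
Consecutive oracle calls concern nearly the same matrix, so warm starts or recycled Krylov subspaces might spread the cost of Lanczos over many iterations.
An algorithm could also exploit the linear structure of \eqref{eq:P} and never compute an eigenvector.
We therefore ask:
\begin{center}
\textit{How many matrix-vector products does \eqref{eq:P} require,\\ and how many of them must be made in sequence?}
\end{center}
We answer both questions up to logarithmic factors, for the normalized black-box instances defined in Section~\ref{sec:main}.
The total cost of Lanczos cannot be amortized: $\Omega(\epsilon^{-5/2})$ products are needed just to estimate $f_\star$.
Its sequential cost can be amortized.
Our method, \emph{Primal-Dual ComplexStep}, runs $\tO(\epsilon^{-1})$ dual iterations and spends on average only logarithmically many rounds of products on each, while keeping the total at $\tO(\epsilon^{-5/2})$.
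A second lower bound shows that $\Omega(\epsilon^{-1})$ rounds are needed by any algorithm that makes polynomially many products.

\paragraph{Related works.}
Eigenvector oracles are the basis of the methods in \citep{hazan2008,yurtsever2015,yurtsever2021,prakhya2026}.
A second family uses the matrix exponential \citep{arora2007}.
Smoothing and mirror-prox reduce its iteration count to $\tO(\epsilon^{-1})$ \citep{nemirovski2004,nesterov2007}, and the exponential can be sampled through products with random vectors \citep{baes2013,allenzhu2017,carmon2019}.
These methods apply a new exponential in every iteration, which takes $\tO(\epsilon^{-1/2})$ rounds with Chebyshev approximation.
To our knowledge, $\tO(\epsilon^{-3/2})$ is therefore the best round count that earlier methods give for \eqref{eq:P}.
Related sampling algorithms treat diagonal constraints \citep{lee2019,cai2025} and entrywise access to sparse data \citep{brandao2026}.

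Our algorithm combines several existing ideas.
Its vector update is a complex version of Oja's rule \citep{oja1982}.
Its potential is that of the rank-one sketch of Carmon et al.~\citep{carmon2019}, and its predictor and corrector follow optimistic online learning \citep{rakhlin2013}.
The analysis rests on the multivariate Golden--Thompson inequality of Sutter, Berta and Tomamichel~\citep{sutter2017}, in the majorization form of Hiai, K\"onig and Tomamichel~\citep{hiai2017}.
We adapt their proof to polynomial factors and use the inequality to choose the step-sizes.

Matrix-vector lower bounds are known for eigenspaces \citep{simchowitz2018}, regression and linear systems \citep{braverman2020,derezinski2026}, and low-rank approximation \citep{zhang2026}.
We use the Wishart conditioning of Braverman et al.~\citep{braverman2020}.
Our determinant potential and truncated likelihood ratios are in the spirit of Simchowitz et al.~\citep{simchowitz2018}.
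Chain constructions that give $\Omega(\epsilon^{-1})$ sequential queries go back to Nemirovsky~\citep{nemirovsky1992}; see also \citep{ouyang2021}.
Eigenspace bounds force an algorithm to work hard to \emph{output} many vectors, and they do not constrain an algorithm that outputs one number.
The new ingredient in our lower bounds is a reduction that makes the optimal value as hard to estimate as a dual solution is to find.

\section{Algorithms and Main Results}\label{sec:main}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\norm{\cdot}_F$ for the Frobenius norm.
The dual of \eqref{eq:P}, as a minimization problem, is
\begin{equation}\label{eq:D}\tag{D}
 g_\star=\min_{\bl\in\R^m}\ g(\bl):=\lambda_{\max}(\bm H(\bl))+h(\bl),
\end{equation}
where $\bm H(\bl):=-\bm C-\cA^*\bl$ and $h(\bl):=\ip{\bl}{\bm b}+\max_{\bm r\in\cK}\ip{\bl}{\bm r}$.

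\begin{definition}
An instance is \emph{normalized} if $\norm{\bm C}\le1$, $\norm{\cA^*\bl}\le\norm{\bl}$ for all $\bl$, $f_\star=-g_\star$, and \eqref{eq:D} has a solution with $\norm{\bl_\star}\le1$.
As in \citep{prakhya2026}, $\bm X\in\mathcal X$ is an \emph{$\epsilon$-solution} if
\[
 \ip{\bm C}{\bm X}-f_\star\le\epsilon\quad\text{and}\quad\dist(\cA\bm X-\bm b,\cK)\le\epsilon .
\]
\end{definition}

Given strong duality and upper bounds on $\norm{\bm C}$, $\norm{\cA^*}$ and $\norm{\bl_\star}$, an instance can be normalized by rescaling.
On a normalized instance, the saddle-point inequality gives
\begin{equation}\label{eq:saddle}
 \ip{\bm C}{\bm X}-f_\star\ge-\dist(\cA\bm X-\bm b,\cK)\qquad\text{for all }\bm X\in\mathcal X .
\end{equation}

\begin{definition}
An algorithm knows $n,m,\bm b,\cK$ and accesses $\bm C$ and $\cA$ only through queries.
A \emph{query} $(\bl,\bm u,\bm v)\in\R^m\times\R^n\times\R^n$ returns
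\[
 \bm C\bm u,\qquad(\cA^*\bl)\bm u,\qquad\cA(\bm u\odot\bm v),\qquad\text{where }\bm u\odot\bm v:=\tfrac12(\bm u\bm v^\top+\bm v\bm u^\top).
\]
A \emph{round} is a set of queries that are all chosen before any of them is answered.
Arithmetic is exact, and all other computation is free.
\end{definition}

With $\bm u=\bm v$, these are the three primitives of \citep{yurtsever2021}.
The number of queries is the work of an algorithm, and the number of rounds is its depth.

\subsection{Primal-Dual ComplexStep}

Matrix multiplicative weights samples vectors $e^{\bm Z_1+\dots+\bm Z_t}\bm z$ with $\bm z$ random.
It would be much cheaper to keep $e^{\bm Z_t}\cdots e^{\bm Z_1}\bm z$ and apply one new factor per iteration.
However, a product of noncommuting exponentials can be far smaller than the exponential of the sum, and this breaks the regret bound.
We restore the bound by giving each vector its own step-size $w=1+i\theta$, where $\theta$ has density
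\[
 \beta(\theta)=\frac{\pi}{2(\cosh\pi\theta+1)}.
\]
We call a pair $(w,\bm v)$, with $\bm v\in\mathbb C^n$ a unit vector, a \emph{particle}.
Each particle contributes to one dual step and is then discarded, so it is independent of the iterates that move it.
To keep particles short-lived, we create them every $D$ iterations from the exponential of the full sum.

Let $E_d(x)=\sum_{j=0}^dx^j/j!$. The parameters are
\[
 T=\Big\lceil\frac{250\log(en)}{\epsilon}\Big\rceil,\quad B=\Big\lceil\frac{10}{\epsilon}\Big\rceil,\quad D=\lceil\sqrt T\rceil,\quad d=\Big\lceil\log_2\frac{c_0}{\epsilon}\Big\rceil,\quad\zeta=\frac1{40T\sqrt n},
\]
where $c_0$ is a large absolute constant.
Let $p_\zeta$ be a real polynomial of least degree with $|p_\zeta(x)-e^{-x}|\le\zeta$ on $[0,2T+1]$.

\begin{algorithm}[t]
\caption{Primal-Dual ComplexStep}\label{alg}
\KwIn{Accuracy $\epsilon$.}
Initialize $\bl_0=\bm 0$ and write $\bm H_t=\bm H(\bl_t)$\;
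\For{$t=1,\ldots,T$}{
\If{$D$ divides $t-1$}{
Set $\bm Y=\frac14\sum_{s=1}^{t-1}\bm H_s$, and find $\mu\in[\lambda_{\max}(\bm Y),\lambda_{\max}(\bm Y)+1]$ by randomized Lanczos with failure probability $0.01/T$\;
Set $\bm Q=p_\zeta(\mu\bm I-\bm Y)+\zeta\bm I$\;
For $s=t,\dots,\min\{t+D-1,T\}$, create a batch $\mathcal B_s$ of $B$ independent particles $(1+i\theta,\ \bm Q\bm z/\norm{\bm Q\bm z})$, with $\theta\sim\beta$ and $\bm z$ uniform on the unit sphere of $\mathbb C^n$\;
}
\emph{Predict:} for every particle, set $\bm v\leftarrow E_d(w\bm H_{t-1}/4)\bm v$ and normalize\;
Set $\hat{\bm X}_t=B^{-1}\sum_{(w,\bm v)\in\mathcal B_t}\operatorname{Re}(\bm v\bm v^*)$ and discard $\mathcal B_t$\;
Set $\bl_t=\argmax_{\norm{\bl}\le2}\{\ip{\bl}{\cA\hat{\bm X}_t}-h(\bl)-\norm{\bl-\bl_{t-1}}^2\}$\;
\emph{Correct:} for every particle, set $\bm v\leftarrow E_d(w(\bm H_t-\bm H_{t-1})/4)\bm v$ and normalize\;
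}
\KwOut{$\bar{\bm X}_T=T^{-1}\sum_{t=1}^T\hat{\bm X}_t$, $\ \bar{\bl}_T=T^{-1}\sum_{t=1}^T\bl_t$, and $\hat f=\ip{\bm C}{\bar{\bm X}_T}$.}
\end{algorithm}

The matrices in Algorithm~\ref{alg} are never formed.
The dual step is a proximal step for the known function $h$, so it needs no queries once $\cA\hat{\bm X}_t$ is available.

\begin{theorem}[Primal-Dual ComplexStep]\label{thm:upper}
Let $n\ge2$, $\epsilon\in(0,1/2]$ and $\ell=\log(n/\epsilon)$.
On every normalized instance, Algorithm~\ref{alg} makes
\[
 \cO(\epsilon^{-5/2}\ell^{5/2})\ \text{queries}\qquad\text{in}\qquad\cO(\epsilon^{-1}\ell^{2})\ \text{rounds}.
\]
With probability at least $4/5$, $\bar{\bm X}_T$ is an $\epsilon$-solution, $g(\bar{\bl}_T)-g_\star\le\epsilon$, and $|\hat f-f_\star|\le\epsilon$.
\end{theorem}

\subsection{Lower Bounds}

We say that a randomized algorithm \emph{estimates the value} in dimensions $(n,m)$ if it returns a number within $\epsilon$ of $f_\star$, with probability at least $3/5$, on every normalized instance of these dimensions with $\bm b=\bm 0$ and $\cK=\{\bm 0\}$.
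Queries and rounds are counted in the worst case.

\begin{theorem}[Work and depth lower bounds]\label{thm:lower}
There are absolute constants $c,\epsilon_0>0$ such that the following hold for all $\epsilon\in(0,\epsilon_0]$.
\begin{enumerate}[label=(\alph*),nosep]
\item For some $n,m=\cO(\epsilon^{-5})$, every algorithm that estimates the value makes at least $c\epsilon^{-5/2}$ queries.
\item For every $N\ge1$ there are $n,m=\cO(N^2+N\epsilon^{-3})$ such that every algorithm that estimates the value with at most $N$ queries uses at least $c\epsilon^{-1}$ rounds.
\end{enumerate}
\end{theorem}

When $N$ is polynomial in $1/\epsilon$, so are the dimensions.
Theorems~\ref{thm:upper} and~\ref{thm:lower} then agree up to powers of $\log(1/\epsilon)$, and one algorithm attains both bounds.

Both parts are proved in the same way.
We first build an SDP whose dual objective increases only by moving along a hidden direction $\bk$, the \emph{key}.
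In (a), the key is the projector onto the $\Theta(\epsilon^{-2})$-dimensional kernel of a Wishart matrix.
In (b), it is the path of a vector through $\Theta(\epsilon^{-1})$ random rotations.
We then append a Gaussian block, the \emph{lock}, which may or may not contain a spike proportional to $\ip{\bl}{\bk}$.
The spike changes $f_\star$ by more than $2\epsilon$.
It stays below the detection threshold until the algorithm queries multipliers that correlate with $\bk$.

\begin{corollary}\label{cor:solutions}
Both parts of Theorem~\ref{thm:lower} hold, with other constants and with $N+\epsilon^{-2}$ in place of $N$ in the dimensions, for algorithms that return an $\epsilon$-solution with probability at least $2/3$.
For such algorithms, $\Omega(\epsilon^{-5/2})$ queries are also necessary when $n=\cO(\epsilon^{-5/2})$, $\cA$ is the identity map, $\bm b=\bm 0$, and $\cK$ is a Frobenius ball.
\end{corollary}

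The last statement needs no lock and is close to what eigenspace lower bounds \citep{simchowitz2018} already give.

\section{Conclusion}

For normalized black-box SDPs with a Euclidean feasibility gap, the optimal work and depth are $\epsilon^{-5/2}$ and $\epsilon^{-1}$, up to logarithmic factors.
Dual subgradient methods with a Lanczos oracle thus have the best possible worst-case exponent for work, while their depth can be reduced by a factor of order $\epsilon^{-3/2}$.
Our lower bounds do not cover particular constraint maps, such as that of Max-Cut, or other measures of feasibility.
The bounds for the value also use black-box access to $\cA$.
Unlike Primal-Dual AdaGrad, Algorithm~\ref{alg} needs the target accuracy, norm bounds on the data and on $\bl_\star$, and a proximal step for $h$.
It also stores $\tO(\epsilon^{-3/2})$ particles at a time.
We have not tested it numerically, and an adaptive version with the same work and depth remains open.

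\begin{thebibliography}{99}\small
\bibitem{allenzhu2017} Z.~Allen-Zhu and Y.~Li. Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. \emph{ICML}, 2017.
\bibitem{arora2007} S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite programs. \emph{STOC}, 2007.
\bibitem{baes2013} M.~Baes, M.~B\"urgisser, and A.~Nemirovski. A randomized mirror-prox method for solving structured large-scale matrix saddle-point problems. \emph{SIAM J. Optim.}, 23, 2013.
\bibitem{brandao2026} F.~G.~S.~L. Brand\~ao, A.~M. Dalzell, A.~Gily\'en, and F.~Vasconcelos. Solving sparse SDPs in sublinear time: A classical algorithm inspired by the quantum OR lemma. arXiv:2609.40302, 2026.
\bibitem{braverman2020} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{cai2025} Y.~Cai and M.~Lindsey. Non-Euclidean dual gradient ascent for entropically regularized linear and semidefinite programming. arXiv:2506.09711, 2025.
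\bibitem{carmon2019} Y.~Carmon, J.~C. Duchi, A.~Sidford, and K.~Tian. A rank-1 sketch for matrix multiplicative weights. \emph{COLT}, 2019.
\bibitem{davidson2001} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{derezinski2026} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{hazan2008} E.~Hazan. Sparse approximate solutions to semidefinite programs. \emph{LATIN}, 2008.
\bibitem{hiai2017} F.~Hiai, R.~K\"onig, and M.~Tomamichel. Generalized log-majorization and multivariate trace inequalities. \emph{Ann. Henri Poincar\'e}, 18, 2017.
\bibitem{hirschman1952} I.~I. Hirschman. A convexity theorem for certain groups of transformations. \emph{J. Analyse Math.}, 2, 1952.
\bibitem{kuczynski1992} J.~Kuczy\'nski and H.~Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.}, 13, 1992.
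\bibitem{lee2019} Y.~T. Lee and S.~Padmanabhan. An $\tO(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. arXiv:1903.01859, 2019.
\bibitem{marshall2011} A.~W. Marshall, I.~Olkin, and B.~C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, 2011.
\bibitem{nemirovski2004} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15, 2004.
\bibitem{nemirovsky1992} A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8, 1992.
\bibitem{nesterov2007} Y.~Nesterov. Smoothing technique and its applications in semidefinite optimization. \emph{Math. Program.}, 110, 2007.
\bibitem{oja1982} E.~Oja. Simplified neuron model as a principal component analyzer. \emph{J. Math. Biol.}, 15, 1982.
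\bibitem{ouyang2021} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 185, 2021.
\bibitem{prakhya2026} K.~Prakhya, Z.~Wang, and A.~Yurtsever. Primal-dual adaptive subgradient methods. arXiv:2610.28300, 2026.
\bibitem{rakhlin2013} A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with predictable sequences. \emph{NeurIPS}, 2013.
\bibitem{sachdeva2014} S.~Sachdeva and N.~K. Vishnoi. Faster algorithms via approximation theory. \emph{Found. Trends Theor. Comput. Sci.}, 9, 2014.
\bibitem{simchowitz2018} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem{sutter2017} D.~Sutter, M.~Berta, and M.~Tomamichel. Multivariate trace inequalities. \emph{Comm. Math. Phys.}, 352, 2017.
\bibitem{yurtsever2015} A.~Yurtsever, Q.~Tran-Dinh, and V.~Cevher. A universal primal-dual convex optimization framework. \emph{NeurIPS}, 2015.
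\bibitem{yurtsever2021} A.~Yurtsever, J.~A. Tropp, O.~Fercoq, M.~Udell, and V.~Cevher. Scalable semidefinite programming. \emph{SIAM J. Math. Data Sci.}, 3, 2021.
\bibitem{zhang2026} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.
\end{thebibliography}

\appendix
\section{Supplementary Analysis}

All constants hidden in $\cO(\cdot)$ are absolute. We write $\Pi_U$ for the orthogonal projector onto a subspace $U$.

\subsection{Proofs of Preliminary Results}

We use the following published facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \citep{hirschman1952} If $F$ is entire and $\log|F(w)|\le c(1+|w|)$ for some $c$, then for $0<r<1$,
\[
 \log|F(r)|\le\int_\R P_-(r,\theta)\log|F(i\theta)|\,d\theta+\int_\R P_+(r,\theta)\log|F(1+i\theta)|\,d\theta,
\]
where $P_\pm(r,\theta)=\sin(\pi r)/\big(2(\cosh\pi\theta\pm\cos\pi r)\big)$.
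\item \citep{kuczynski1992} For an $n\times n$ matrix $\bm M\succeq0$, $k$ Lanczos steps from a random start give a number in $[(1-\eta)\lambda_{\max}(\bm M),\lambda_{\max}(\bm M)]$, except with probability at most $1.648\sqrt n\,e^{-\sqrt\eta(2k-1)}$.
\item \citep{sachdeva2014} On $[0,a]$, the function $e^{-x}$ is uniformly within $\zeta$ of a polynomial of degree $\cO(\sqrt{a\log(1/\zeta)}+\log(1/\zeta))$.
\item \citep{davidson2001} The singular values of a $p\times p'$ standard Gaussian matrix with $p\ge p'$ lie in $[\sqrt p-\sqrt{p'}-t,\ \sqrt p+\sqrt{p'}+t]$, except with probability at most $2e^{-t^2/2}$.
\end{enumerate}

In this subsection and the next, $\bm z$ is uniform on the unit sphere of $\mathbb C^n$, $\theta\sim\beta$ is independent of $\bm z$, and $w=1+i\theta$ unless stated otherwise.
For $\bm x\in\R^n$ and Hermitian $\bm Y$, define
\[
 \phi(\bm x)=\E\log\sum_{j=1}^ne^{2x_j}|z_j|^2,\qquad\Phi(\bm Y)=\E\log\norm{e^{\bm Y}\bm z}^2 .
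\]
The function $\phi$ is convex, symmetric and nondecreasing in each coordinate, and $\phi(\bm x+a\bm 1)=\phi(\bm x)+2a$.
By unitary invariance, every invertible $\bm M$ with singular values $\bm\sigma(\bm M)$ satisfies
\begin{equation}\label{eq:sv}
 \E\log\norm{\bm M\bm z}^2=\phi(\log\bm\sigma(\bm M)).
\end{equation}
Since $|z_1|^2$ is $\mathrm{Beta}(1,n-1)$, we have $\E\log|z_1|^2\ge-\log(en)$ and $\E|z_1|^{-1}\le\sqrt{\pi n}$. In particular,
\begin{equation}\label{eq:Phi}
 \Phi(\bm 0)=0,\qquad\Phi(\bm Y)\ge2\lambda_{\max}(\bm Y)-\log(en).
\end{equation}

\begin{lemma}[One factor]\label{lem:factor}
Let $\bm Z$ be Hermitian with $\norm{\bm Z}\le1$, and let $\rho(\theta)=e\sum_{j>d}|w|^j/j!$. Then $\E\rho=\cO(2^{-d})$.
For all but finitely many $\theta$, the matrix $E_d(w\bm Z)$ is invertible.
For these $\theta$, every unit vector $\bm v$ and its update $\bm v'=E_d(w\bm Z)\bm v/\norm{E_d(w\bm Z)\bm v}$ satisfy
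\begin{align}
 \log\norm{E_d(w\bm Z)\bm v}^2&\le2\,\bm v'^*\bm Z\bm v'+10\rho(\theta),\label{eq:after}\\
 \log\norm{E_d(w\bm Z)\bm v}^2&\le2\,\bm v^*\bm Z\bm v+2\norm{\bm Z}^2+2\rho(\theta).\label{eq:before}
\end{align}
\end{lemma}

\begin{proof}
We have $\rho\le e\,2^{-d}e^{2|w|}$ and $\beta(\theta)\le\pi e^{-\pi|\theta|}$, so $\E\rho=\cO(2^{-d})$.
Invertibility holds because $E_d$ has finitely many roots and $E_d(0)=1$.

Let $\psi(s)=\log\bm v^*e^{s\bm Z}\bm v$. Then $\psi(0)=0$ and $0\le\psi''\le\norm{\bm Z}^2$, since $\psi''$ is a variance of eigenvalues of $\bm Z$.
Put $\bm a=e^{w\bm Z}\bm v$. As $e^{i\theta\bm Z}$ is unitary and commutes with $\bm Z$,
\[
 \log\norm{\bm a}^2=\psi(2),\qquad\bm a^*\bm Z\bm a/\norm{\bm a}^2=\psi'(2),\qquad\bm v^*\bm Z\bm v=\psi'(0).
\]
Convexity gives $\psi(2)\le2\psi'(2)$, and Taylor's theorem gives $\psi(2)\le2\psi'(0)+2\norm{\bm Z}^2$.

Since $\norm{\bm a}\ge e^{-1}$, we have $\norm{E_d(w\bm Z)\bm v-\bm a}\le\rho\norm{\bm a}$.
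Hence $\log\norm{E_d(w\bm Z)\bm v}^2\le\psi(2)+2\rho$ and $\norm{\bm v'-\bm a/\norm{\bm a}}\le2\rho$.
The latter implies $\psi'(2)\le\bm v'^*\bm Z\bm v'+4\rho$, and both claims follow.
\end{proof}

For exact exponentials, the next lemma follows from \citep{sutter2017,hiai2017}.
We repeat their argument with polynomial factors, because a direct comparison of the two products could lose a factor exponential in their length.

\begin{lemma}[Merging factors]\label{lem:merge}
Let $\bm Y,\bm Z_1,\dots,\bm Z_J$ be Hermitian with $\norm{\bm Z_s}\le1$, let $d\ge1$, and put $\bm N(w)=E_d(w\bm Z_J)\cdots E_d(w\bm Z_1)$. Then
\[
 \Phi\Big(\bm Y+\sum_{s=1}^J\bm Z_s\Big)\le\E\log\norm{\bm N(w)e^{\bm Y}\bm z}^2+\cO(J2^{-d}).
\]
\end{lemma}

\begin{proof}
For arbitrary $w\in\mathbb C$, let $\bm M(w)=\bm N(w)e^{w\bm Y}$.
Let $u_j(w)=\log\norm{\wedge^j\bm M(w)}$ be the sum of the logarithms of its $j$ largest singular values.
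Since $|E_d(x)|\le e^{|x|}$, we have $u_j(w)\le j|w|(J+\norm{\bm Y})$.
On the imaginary axis the exact exponentials are unitary, so
\[
 u_j(i\theta)\le jJ\sum_{l>d}\frac{|\theta|^l}{l!}\le jJ\,2^{1-d}\theta^2e^{2|\theta|}.
\]
Fix $r\in(0,1/2]$, and choose unit vectors $\bm a,\bm a'$ with $|\bm a^*(\wedge^j\bm M(r))\bm a'|=\norm{\wedge^j\bm M(r)}$.
Apply (F1) to $F(w)=\bm a^*(\wedge^j\bm M(w))\bm a'$.
We have $P_-(r,\theta)/r\le\pi/(2(\cosh\pi\theta-1))$, and the product of this bound with $\theta^2e^{2|\theta|}$ is integrable. Therefore
\[
 \frac{u_j(r)}r\le j\eta+\int_\R\frac{P_+(r,\theta)}r\,u_j(1+i\theta)\,d\theta,\qquad\eta=\cO(J2^{-d}),
\]
where $\eta$ depends on neither $j$ nor $r$.

Let $\bm x$ list the eigenvalues of $\bm Y+\sum_s\bm Z_s$ in decreasing order.
Because $\bm M(r)^*\bm M(r)=\bm I+2r(\bm Y+\sum_s\bm Z_s)+o(r)$, the left side tends to $x_1+\dots+x_j$ as $r\downarrow0$.
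On the right, $P_+/r\to\beta$ and $P_+/r\le2\beta$, while $u_j(1+i\theta)$ has an upper bound linear in $|\theta|$.
The reverse Fatou lemma gives
\[
 x_1+\dots+x_j\le j\eta+\E\,u_j(1+i\theta),\qquad j=1,\dots,n .
\]
In particular these expectations are finite, and $\bm x$ is weakly majorized by $\eta\bm 1+\E\log\bm\sigma(\bm M(1+i\theta))$.
Symmetric nondecreasing convex functions preserve weak majorization \citep{marshall2011}.
Jensen's inequality and \eqref{eq:sv} now give
\[
 \phi(\bm x)\le2\eta+\E\log\norm{\bm N(1+i\theta)e^{\bm Y}e^{i\theta\bm Y}\bm z}^2 .
\]
Given $\theta$, the vector $e^{i\theta\bm Y}\bm z$ has the same law as $\bm z$. This proves the lemma.
\end{proof}

\subsection{Analysis of Primal-Dual ComplexStep}

Call a Lanczos estimate $\mu$ \emph{valid} if it lies in the interval required by Algorithm~\ref{alg}.
Given the dual iterates and the estimates $\mu$, follow one further particle from a fresh pair $(\theta,\bm z)$ through each block of $D$ iterations.
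Let $\bm v_t$ be its state after the predictor of iteration $t$, and define
\[
 \tilde{\bm X}_t=\E_{\theta,\bm z}\operatorname{Re}(\bm v_t\bm v_t^*)\in\mathcal X,\qquad\bm\Delta_t=\bl_t-\bl_{t-1}.
\]
The matrix $\tilde{\bm X}_t$ depends only on $\bl_0,\dots,\bl_{t-1}$ and on the estimate $\mu$ of the current block.

\begin{proposition}[Primal regret]\label{prop:regret}
For any $\bl_0,\dots,\bl_T$ of norm at most $2$ and any valid estimates,
\[
 T\lambda_{\max}(\bm H(\bar{\bl}_T))\le\sum_{t=1}^T\Big(\ip{\bm H_t}{\tilde{\bm X}_t}+\tfrac14\norm{\bm\Delta_t}^2\Big)+2\log(en)+1+\cO(T2^{-d}).
\]
\end{proposition}

\begin{proof}
Let $\bm Y_t=\frac14\sum_{s=1}^t\bm H_s$.
Iteration $t$ applies the factors for $\bm Z_t^-=\bm H_{t-1}/4$ and $\bm Z_t^+=(\bm H_t-\bm H_{t-1})/4$.
They satisfy
\[
 \bm Z_t^-+\bm Z_t^+=\bm Y_t-\bm Y_{t-1},\qquad\norm{\bm Z_t^-}\le\tfrac34,\qquad\norm{\bm Z_t^+}\le\tfrac14\norm{\bm\Delta_t}\le1 .
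\]
Consider a block $t=a+1,\dots,a'$, write $\bm Y=\bm Y_a$, and let $\bm N(w)$ be the product of the block's factors.
The spectrum of $\mu\bm I-\bm Y$ lies in $[0,2T+1]$.
Thus $\bm Q$ commutes with $\bm Y$ and
\[
 e^{\bm Y-\mu\bm I}\preceq\bm Q\preceq e^{\bm Y-\mu\bm I}+2\zeta\bm I .
\]
The lower inequality gives $\bm Ne^{2\bm Y}\bm N^*\preceq e^{2\mu}\bm N\bm Q^2\bm N^*$.
By Lemma~\ref{lem:merge}, \eqref{eq:sv} and the monotonicity of $\phi$,
\begin{equation}\label{eq:block1}
 \Phi(\bm Y_{a'})\le2\mu+\E\log\norm{\bm N(w)\bm Q\bm z}^2+\cO((a'-a)2^{-d}).
\end{equation}
The upper inequality gives $\norm{\bm Q\bm z}\le\norm{e^{\bm Y-\mu\bm I}\bm z}+2\zeta$.
Moreover, $\norm{e^{\bm Y-\mu\bm I}\bm z}\ge e^{-1}|\bm u^*\bm z|$ for a top unit eigenvector $\bm u$ of $\bm Y$. Hence
\begin{equation}\label{eq:block2}
 2\mu+\E\log\norm{\bm Q\bm z}^2\le\Phi(\bm Y_a)+4e\zeta\sqrt{\pi n}\le\Phi(\bm Y_a)+\frac1{2T}.
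\end{equation}
The difference $\log\norm{\bm N\bm Q\bm z}^2-\log\norm{\bm Q\bm z}^2$ is the sum of the logarithmic growths caused by the individual factors.
Bound the growth of each predictor by \eqref{eq:after} and that of each corrector by \eqref{eq:before}.
Both bounds involve the same vector $\bm v_t$, so iteration $t$ contributes at most
\[
 2\bm v_t^*(\bm Z_t^-+\bm Z_t^+)\bm v_t+2\norm{\bm Z_t^+}^2+12\rho\le\tfrac12\bm v_t^*\bm H_t\bm v_t+\tfrac18\norm{\bm\Delta_t}^2+12\rho .
\]
Take expectations, combine with \eqref{eq:block1} and \eqref{eq:block2}, and sum over the at most $T$ blocks. This yields
\[
 \Phi(\bm Y_T)\le\sum_{t=1}^T\Big(\tfrac12\ip{\bm H_t}{\tilde{\bm X}_t}+\tfrac18\norm{\bm\Delta_t}^2\Big)+\tfrac12+\cO(T2^{-d}).
\]
Since $\bm Y_T=\frac T4\bm H(\bar{\bl}_T)$, the claim follows from \eqref{eq:Phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Accuracy.}
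We analyze the process in which any invalid estimate $\mu$ is replaced by $\lambda_{\max}(\bm Y)$.
It agrees with Algorithm~\ref{alg} with probability at least $0.99$.

Let $\mathcal L(\bm X,\bl)=-\ip{\bm H(\bl)}{\bm X}-h(\bl)$.
The objective of the dual step is strongly concave, so for $\norm{\bl}\le2$,
\[
 \mathcal L(\hat{\bm X}_t,\bl)-\mathcal L(\hat{\bm X}_t,\bl_t)\le\norm{\bl-\bl_{t-1}}^2-\norm{\bl-\bl_t}^2-\norm{\bm\Delta_t}^2 .
\]
Put $\bm D_t=\hat{\bm X}_t-\tilde{\bm X}_t$. Then
\[
 \mathcal L(\hat{\bm X}_t,\bl_t)=-\ip{\bm H_t}{\tilde{\bm X}_t}-h(\bl_t)-\ip{\bm H_{t-1}}{\bm D_t}+\ip{\bm\Delta_t}{\cA\bm D_t}.
\]
Define
\[
 \Gamma:=\max_{\norm{\bl}\le2}\mathcal L(\bar{\bm X}_T,\bl)+g(\bar{\bl}_T)
 =\big[\ip{\bm C}{\bar{\bm X}_T}-f_\star+2\dist(\cA\bar{\bm X}_T-\bm b,\cK)\big]+\big[g(\bar{\bl}_T)-g_\star\big].
\]
Sum the two displays above over $t$, and apply Proposition~\ref{prop:regret} and the convexity of $h$.
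Using $\ip{\bm\Delta_t}{\cA\bm D_t}-\frac34\norm{\bm\Delta_t}^2\le\frac13\norm{\cA\bm D_t}^2$, we obtain
\[
 T\,\Gamma\le2\log(en)+5+\cO(T2^{-d})-\sum_{t=1}^T\ip{\bm H_{t-1}}{\bm D_t}+\frac13\sum_{t=1}^T\norm{\cA\bm D_t}^2 .
\]
The random pairs $(\theta,\bm z)$ of batch $\mathcal B_t$ do not influence $\bl_0,\dots,\bl_{t-1}$ or the current $\mu$.
Conditionally on these quantities, $\hat{\bm X}_t$ is an average of $B$ independent elements of $\mathcal X$ with mean $\tilde{\bm X}_t$.
As $\norm{\cA\bm X}\le1$ on $\mathcal X$, we get $\E\ip{\bm H_{t-1}}{\bm D_t}=0$ and $\E\norm{\cA\bm D_t}^2\le1/B$. Thus
\[
 \E\Gamma\le\frac{7\log(en)}T+\frac1{3B}+\cO(2^{-d})\le\frac\epsilon{10}
\]
when $c_0$ is large enough.

By \eqref{eq:saddle}, the first bracket in $\Gamma$ is at least $\dist(\cA\bar{\bm X}_T-\bm b,\cK)$, and also at least $|\hat f-f_\star|$.
The second bracket is nonnegative.
Markov's inequality gives $\Gamma\le\epsilon$ with probability at least $0.9$, and this event implies all three guarantees.

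\emph{Cost.}
A product of $\bm Y$, $\bm H_t$ or $\bm H_t-\bm H_{t-1}$ with a complex vector takes two queries.
So does the evaluation of $\cA$ and $\ip{\bm C}{\cdot}$ at $\operatorname{Re}(\bm v\bm v^*)$.
Apply (F2) to $\bm Y+T\bm I$ with $\eta=1/(2T)$, and add $1$ to the resulting estimate of $\lambda_{\max}(\bm Y)$.
This finds $\mu$ in $\cO(\sqrt T\ell)$ steps.
By (F3), $p_\zeta$ has degree $\cO(\sqrt T\ell)$.
The predictors and correctors of a block take $\cO(Dd)=\cO(\sqrt T\ell)$ rounds, with all particles updated in parallel.
There are $\cO(\sqrt T)$ blocks, so there are $\cO(T\ell)$ rounds.
Each of the $TB$ particles uses $\cO(\sqrt T\ell)$ queries, so the total is $\cO(T^{3/2}B\ell)$.
\end{proof}

\subsection{From Hidden Keys to Optimal Values}

Fix $\alpha=1100$ and $c_*=1/(4\alpha)$.

\begin{definition}\label{def:key}
Let $\delta\in(0,1]$.
A \emph{$\delta$-keyed family} is a random triple $(\bm C_0,\cA_0,\bk)$, with $\bk$ a unit vector in $\R^m$, such that the following hold with probability at least $0.99$: $\norm{\bm C_0}\le1$, $\norm{\cA_0^*\bl}\le3\norm{\bl}$ for all $\bl$, and
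\begin{align}
 \lambda_{\min}(\bm C_0+\cA_0^*\bl)&\le\delta\ip{\bl}{\bk}&&\text{for all }\bl\in\R^m,\label{eq:K1}\\
 \lambda_{\min}(\bm C_0+r\cA_0^*\bk)&\ge\delta r&&\text{for all }r\in[0,1].\label{eq:K2}
\end{align}
The family \emph{hides its key} from an algorithm that queries $(\bm C_0,\cA_0)$ if the span $\Lambda$ of the queried multipliers satisfies $\Prob(\norm{\Pi_\Lambda\bk}>c_*)\le0.01$.
\end{definition}

By Markov's inequality, $\E\norm{\Pi_\Lambda\bk}^2\le c_*^2/100$ suffices to hide the key.

We now define the lock.
Give $\R^m\otimes\Sym^q$ the Frobenius inner product.
Let $\mathcal W=(\bm W_1,\dots,\bm W_m)$ be a centered Gaussian element of this space with covariance $2/q$ times the identity.
Let $\bxi$ be an independent uniform unit vector in $\R^q$.
For $s\in\{0,1\}$, put
\[
 \mathcal T_s=\mathcal W+s\,\mathcal S_{\bxi},\qquad\mathcal S_{\bxi}=\alpha\,\bk\otimes\bxi\bxi^\top .
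\]
We regard $\mathcal T_s$ as the linear map $\bl\mapsto\sum_j\lambda_j\bm W_j+s\alpha\ip{\bl}{\bk}\bxi\bxi^\top$.
A query $(\bl,\bm u,\bm v)$ to the lock returns $\mathcal T_s(\bl)\bm u$ and the linear functional $\bl'\mapsto\bm u^\top\mathcal T_s(\bl')\bm v$.

\begin{lemma}[The lock]\label{lem:lock}
Fix $\bk$ and a deterministic strategy that makes at most $N$ adaptive queries to the lock.
Suppose that the span $\Lambda$ of its multipliers always satisfies $\norm{\Pi_\Lambda\bk}\le c_*$.
If $q\ge c_1(N+10)^2$ for a large absolute constant $c_1$, then the laws of its transcript under $s=0$ and $s=1$ are within total variation distance $0.02$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the span of the multipliers queried so far, and let $U$ be the span of the vectors $\bm u,\bm v$ queried so far.
We give the strategy more information by revealing $\Pi_V\mathcal T_s$, where
\[
 V=\big(\R^m\otimes(U\odot U)\big)\oplus\big(\Lambda\otimes(U\odot U^\perp)\big)
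\]
and $U\odot U'$ denotes the span of all $\bm u\odot\bm u'$ with $\bm u\in U$, $\bm u'\in U'$.
This determines the answers.
The space $V$ grows with each query, and its next value is determined by what has been revealed.

Let $\Prob_{\mathcal S}$ be the law of the enlarged transcript when the tensor is $\mathcal W+\mathcal S$ for a fixed $\mathcal S$.
Multiplying the Gaussian likelihood ratios of the successive orthogonal increments of $V$ gives
\[
 L_{\mathcal S}:=\frac{d\Prob_{\mathcal S}}{d\Prob_0}=\exp\Big(\frac q2\ip{\Pi_V\mathcal T}{\mathcal S}-\frac q4\norm{\Pi_V\mathcal S}_F^2\Big),
\]
where $\mathcal T$ is the observed tensor and $V$ is the final space.
Consequently,
\begin{equation}\label{eq:LL}
 L_{\mathcal S}L_{\mathcal S'}=L_{\mathcal S+\mathcal S'}\exp\Big(\frac q2\ip{\Pi_V\mathcal S}{\Pi_V\mathcal S'}\Big),\qquad\E_0L_{\mathcal S+\mathcal S'}=1 .
\end{equation}
For two unit vectors $\bxi,\bxi'$, put $a=\ip{\Pi_U\bxi}{\Pi_U\bxi'}$. The definition of $V$ gives
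\begin{equation}\label{eq:overlap}
 \ip{\Pi_V\mathcal S_{\bxi}}{\Pi_V\mathcal S_{\bxi'}}=\alpha^2\big(a^2+2\norm{\Pi_\Lambda\bk}^2a(\ip{\bxi}{\bxi'}-a)\big).
\end{equation}
Set $N'=N+10$, $\gamma=16N'/q$ and $\iota=q\alpha^2\gamma^2\le256\alpha^2/c_1$.
Let $G_{\bxi}$ be the event that the final $U$ satisfies $\norm{\Pi_U\bxi}^2\le\gamma$.

\emph{Step 1: the strategy does not find $\bxi$.}
Under $\Prob_0$, the space $U$ is independent of $\bxi$ and has dimension at most $2N$.
The moments of $q\norm{\Pi_U\bxi}^2$ are at most those of a $\chi^2_{2N}$ variable.
Hence $\E\exp(q\norm{\Pi_U\bxi}^2/4)\le2^N$, and $\E_{\bxi}\Prob_0(G_{\bxi}^c)\le e^{N-4N'}$.

Now fix $\bxi$, and halt the strategy just before a query that would violate $G_{\bxi}$.
The probability of such a halt equals the probability of $G_{\bxi}^c$, under any of the laws considered.
For the halted strategy, \eqref{eq:LL} and \eqref{eq:overlap} with $\bxi'=\bxi$ give
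\[
 \E_0L_{\mathcal S_{\bxi}}^2\le\exp\Big(\frac{q\alpha^2}2(\gamma^2+2c_*^2\gamma)\Big)=e^{\iota/2+N'}.
\]
By the Cauchy--Schwarz and Jensen inequalities, if $\iota\le4$ then
\[
 \varrho:=\E_{\bxi}\Prob_{\mathcal S_{\bxi}}(G_{\bxi}^c)\le e^{\iota/4+N'/2}\,e^{N/2-2N'}\le e^{-14}.
\]

\emph{Step 2: a truncated second moment.}
Return to the original strategy, and let $\bar L=\E_{\bxi}[L_{\mathcal S_{\bxi}}\mathbf 1_{G_{\bxi}}]$. Then $\E_0\bar L=1-\varrho$.
On $G_{\bxi}\cap G_{\bxi'}$ we have $|a|\le\gamma$. By \eqref{eq:LL} and \eqref{eq:overlap},
\[
 \E_0\bar L^2\le e^{\iota}\,\E_{\bxi,\bxi'}\exp\big(N'|\ip{\bxi}{\bxi'}|\big).
\]
The variable $\sqrt q\ip{\bxi}{\bxi'}$ is subgaussian with variance proxy $1$, and $N'/\sqrt q\le c_1^{-1/2}$.
So the right side is at most $1+10^{-4}$ when $c_1$ is large.
The likelihood ratio of $s=1$ to $s=0$ is at least $\bar L$.
The total variation distance is therefore at most
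\[
 \E_0(1-\bar L)_+\le\big(\E_0(1-\bar L)^2\big)^{1/2}\le(10^{-4}+2\varrho)^{1/2}\le0.02 .\qedhere
\]
\end{proof}

\begin{proposition}[Search-to-value reduction]\label{prop:reduction}
Suppose that a $\delta$-keyed family with $n_0\times n_0$ matrices and $m$ constraints hides its key from every algorithm with at most $N$ queries and at most $r$ rounds.
Let $\epsilon\le\delta/(2\cdot10^5)$.
Then, for some $n=\cO(n_0+m+N^2)$, no algorithm with at most $N$ queries and at most $r$ rounds estimates the value in dimensions $(n,m)$.
\end{proposition}

\begin{proof}
Take $q=\max\{m,30,\lceil c_1(N+10)^2\rceil\}$, and draw $\mathcal W$ and $\bxi$ independently of the keyed family.
For $s\in\{0,1\}$, define $\bm C$ and $\cA$ by the block-diagonal pencil
\[
 \bm C+\cA^*\bl=(\bm C_0+\cA_0^*\bl)\ \oplus\ (\bm I_q-\mathcal T_s(\bl))\ \oplus\ \begin{pmatrix}1&\bl^\top\\ \bl&\bm I_m\end{pmatrix},
\]
and let $\bm b=\bm 0$ and $\cK=\{\bm 0\}$.

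\emph{The two values.}
We first claim that $\norm{\mathcal W(\bl)}\le16\norm{\bl}$ for all $\bl$, with probability at least $0.99$.
Take a $\frac12$-net of the unit sphere of $\R^m$ and a $\frac14$-net of the unit sphere of $\R^q$, of sizes at most $5^m$ and $9^q$.
Then $\sup_{\norm{\bl}=1}\norm{\mathcal W(\bl)}$ is at most four times the maximum of $|\bm u^\top\mathcal W(\bl)\bm u|$ over the nets.
Each of these variables is $\mathcal N(0,2/q)$, so the claim fails with probability at most $2\cdot45^qe^{-4q}\le0.01$.

Assume this event and the event of Definition~\ref{def:key}. Together they have probability at least $0.98$.
Here $-g(\bl)=\lambda_{\min}(\bm C+\cA^*\bl)$.
The third block gives $-g(\bl)\le1-\norm{\bl}$, and \eqref{eq:K2} gives $-g(\bm 0)\ge0$.
So \eqref{eq:D} has a solution with $\norm{\bl_\star}\le1$, and $f_\star=-g_\star$ by the minimax theorem.

If $s=0$, evaluating the three blocks at $\bl=\bk/32$ gives $f_\star\ge\delta/32$.
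If $s=1$, the second block at $\bl_\star$ is positive semidefinite, because $-g(\bl_\star)\ge0$.
Testing it against $\bxi$ gives $\alpha\ip{\bl_\star}{\bk}\le17$.
Then \eqref{eq:K1} gives $f_\star\le17\delta/1100<\delta/64$.

Dividing $\bm C$ and $\cA$ by $16+\alpha=1116$ leaves $\bl_\star$ unchanged and makes the instance normalized.
The two ranges of values remain more than $2\epsilon$ apart.
Thresholding the output of an algorithm that estimates the value therefore gives a test whose acceptance probabilities under $s=0$ and $s=1$ differ by at least $0.6\cdot0.98-(0.4+0.02)>0.16$.
On instances that are not normalized, we simply cut the algorithm off at its budget.

\emph{No such test exists.}
Under $s=0$, the algorithm can be simulated from queries to $(\bm C_0,\cA_0)$ with the same multipliers and the same rounds.
Consider the version that halts just before a query that would make $\norm{\Pi_\Lambda\bk}>c_*$.
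Under $s=0$ it halts in this way with probability at most $0.01$, because the key is hidden.
Conditionally on the keyed family and on the algorithm's random choices, it is a strategy as in Lemma~\ref{lem:lock}.
So its two laws are within distance $0.02$, and under $s=1$ it halts in this way with probability at most $0.03$.
The two output laws of the original algorithm are then within distance $0.01+0.02+0.03<0.16$, a contradiction.
\end{proof}

\subsection{Analysis of the Lower Bounds}

In the next two lemmas we may condition on the algorithm's random choices, so we treat it as deterministic.

\begin{lemma}[A key that needs many queries]\label{lem:work}
There is an absolute constant $c_2>0$ such that, for all large $k$ and $p=\lfloor k^{5/4}/12\rfloor$, some $k^{-1/2}$-keyed family with $n_0=p$ and $m=p(p+1)/2$ hides its key from every algorithm with at most $c_2p$ queries.
\end{lemma}

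\begin{proof}
Let $\bm G$ be a $p\times(p-k)$ standard Gaussian matrix and $\bm M=\bm G\bm G^\top$.
Let $\bm P$ be the projector onto $\ker\bm M$, which has dimension $k$.
Identify $\R^m$ with $\Sym^p$ under the Frobenius inner product, and set
\[
 \bm C_0=\frac{\bm M}{9p},\qquad\cA_0=\mathrm{identity},\qquad\bk=\frac{\bm P}{\sqrt k},\qquad\delta=\frac1{\sqrt k}.
\]
We have $\lambda_{\min}(\bm C_0+\bl)\le\ip{\bm C_0+\bl}{\bm P/k}=\delta\ip{\bl}{\bk}$, which is \eqref{eq:K1}.
Note that $\sqrt p-\sqrt{p-k}\ge k/(2\sqrt p)$.
Apply (F4) with $t=k/(4\sqrt p)$, which tends to infinity with $k$.
With probability at least $0.99$, $\norm{\bm C_0}\le1$ and every nonzero eigenvalue of $\bm C_0$ is at least $k^2/(144p^2)\ge\delta$. That is,
\begin{equation}\label{eq:gap}
 \bm C_0\succeq\delta(\bm I-\bm P),
\end{equation}
which implies \eqref{eq:K2}.

\emph{The conditional law of the kernel.}
Only the products $\bm M\bm u$ carry information.
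We may assume that exactly $N=\lfloor c_2p\rfloor$ orthonormal vectors $\bm u_1,\dots,\bm u_N$ are queried.
We take $c_2$ small and $k$ large, so that $N+k+2\le p/2$.
Let $U_t$ be the span of the first $t$ vectors, and let $\bm M_t$ be the Schur complement of the $U_t$-block of $\bm M$. It is a matrix on $U_t^\perp$.

As in \citep{braverman2020}, given the first $t$ answers, $\bm M_t$ is Wishart with dimension $p-t$ and $p-k-t$ degrees of freedom.
To check this by induction, write $\bm M_t=\bm G_t\bm G_t^\top$ with $\bm G_t$ Gaussian, and let $\bm a$ be the unit vector along $\bm G_t^\top\bm u_{t+1}$.
The new answer is equivalent to $\bm M_t\bm u_{t+1}=\norm{\bm G_t^\top\bm u_{t+1}}\,\bm G_t\bm a$.
The next Schur complement is the restriction of $\bm G_t(\bm I-\bm a\bm a^\top)\bm G_t^\top$ to $\bm u_{t+1}^\perp$.
Given $\bm G_t^\top\bm u_{t+1}$, the remaining rows of $\bm G_t$ have independent Gaussian components along $\bm a$ and orthogonal to $\bm a$. This completes the induction.

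It follows that $K_t:=\Pi_{U_t^\perp}(\ker\bm M)=\ker\bm M_t$ is conditionally a uniform $k$-dimensional subspace of $U_t^\perp$.

\emph{A determinant potential.}
Let the columns of $\bm Z$ be an orthonormal basis of $\ker\bm M$, and put $v_t=\det(\bm Z^\top\Pi_{U_t^\perp}\bm Z)$, so that $v_0=1$.
The matrix determinant lemma gives
\[
 v_{t+1}=v_t(1-b_t),\qquad b_t=\norm{\Pi_{K_t}\bm u_{t+1}}^2\sim\mathrm{Beta}\Big(\frac k2,\frac{p-t-k}2\Big).
\]
Therefore
\[
 \E[-\log(1-b_t)]\le\E\frac{b_t}{1-b_t}=\frac k{p-t-k-2}\le\frac{2k}p .
\]
Let $\bm P^\circ=\Pi_{K_N}$. Then $\bm P^\circ\bm Z=\Pi_{U_N^\perp}\bm Z$, and the inequality $1-x\le-\log x$ gives
\[
 \E\norm{\bm P-\bm P^\circ}_F^2=2\,\E\tr(\bm I-\bm Z^\top\Pi_{U_N^\perp}\bm Z)\le-2\,\E\log v_N\le\frac{4kN}p .
\]

\emph{The correlation with $\Lambda$.}
Condition on all answers. This fixes $\Lambda$, which has dimension at most $N$.
Write $\bm P^\circ=\frac k{p-N}\Pi_{U_N^\perp}+\bm P'$.
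The first term has squared Frobenius norm at most $2k^2/p$.
The second satisfies $\norm{\bm P'}_F^2\le k$, and its law is invariant under orthogonal conjugation on $U_N^\perp$.
The traceless symmetric matrices on $U_N^\perp$ form an irreducible representation of dimension at least $p^2/10$.
So the second moment of $\bm P'$ is a multiple of the identity on that space, and $\E\norm{\Pi_\Lambda\bm P'}_F^2\le10kN/p^2$. Altogether,
\[
 \E\norm{\Pi_\Lambda\bk}^2\le3\Big(\frac{4N}p+\frac{2k}p+\frac{10N}{p^2}\Big).
\]
Since $k/p\to0$, this is at most $c_*^2/100$ when $c_2$ is small and $k$ is large.
\end{proof}

\begin{lemma}[A key that needs many rounds]\label{lem:depth}
There is an absolute constant $c_3>0$ such that, for all large $L$ and all $N\ge1$, some $L^{-1}$-keyed family with $n_0,m=\cO(NL^3)$ hides its key from every algorithm with at most $N$ queries and at most $c_3L$ rounds.
\end{lemma}

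\begin{proof}
Let $p=\lceil c_4NL^2\rceil$ for a large absolute constant $c_4$.
Draw independent Haar orthogonal $p\times p$ matrices $\bm O_1,\dots,\bm O_{L-1}$.
Fix a unit vector $\bm x_0\in\R^p$, and put $\bm x_j=\bm O_j\bm x_{j-1}$.
For $\bl=(\bl^0,\dots,\bl^{L-1})\in(\R^p)^L$, let $(\bm R\bl)^j=\bl^j-\bm O_j\bl^{j-1}$ for $1\le j<L$. Set
\[
 \bm C_0=\bm 0,\qquad\cA_0^*\bl=\frac{\ip{\bm x_0}{\bl^0}}{\sqrt L}\bm I+\begin{pmatrix}0&(\bm R\bl)^\top\\ \bm R\bl&\bm 0\end{pmatrix},\qquad\bk=\frac{(\bm x_0,\dots,\bm x_{L-1})}{\sqrt L}.
\]
Then $\norm{\cA_0^*\bl}\le3\norm{\bl}$ and $\lambda_{\min}(\cA_0^*\bl)=\ip{\bm x_0}{\bl^0}/\sqrt L-\norm{\bm R\bl}$.
Since $\bm R\bk=\bm 0$, \eqref{eq:K2} holds with $\delta=1/L$.
Next, $\ip{\bm x_j}{\bl^j}-\ip{\bm x_{j-1}}{\bl^{j-1}}=\ip{\bm x_j}{(\bm R\bl)^j}$.
Summing these identities gives $\ip{\bm x_0}{\bl^0}\le\ip{\bm x_j}{\bl^j}+\sqrt L\norm{\bm R\bl}$ for every $j$, and averaging over $j$ gives \eqref{eq:K1}.

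A query can be answered with one product by each $\bm O_j$ and one by each $\bm O_j^\top$, and we reveal these products.
We split each round in two halves, revealing first the products by the $\bm O_j$ and then those by the $\bm O_j^\top$.
At any time, $\bm O_j$ is known on a subspace $U_j$ of dimension at most $2N$, with known image $V_j$.
Each revealed product is a linear condition on a single $\bm O_j$.
Given the transcript, the $\bm O_j$ are therefore independent, and each is a uniform isometry from $U_j^\perp$ to $V_j^\perp$.
Define
\[
 a_j=\norm{\Pi_{U_j}\bm x_{j-1}}=\norm{\Pi_{V_j}\bm x_j},\qquad\omega=\sqrt{2N/(p-2N)} .
\]
Write $\bm x_j=\bm O_j\Pi_{U_j}\bm x_{j-1}+\bm O_j\Pi_{U_j^\perp}\bm x_{j-1}$.
The first term has norm $a_j$.
Given the transcript and $\bm O_1,\dots,\bm O_{j-1}$, the second is uniform on a sphere of radius at most $1$ in $V_j^\perp$.
So every subspace $S$ of dimension at most $2N$ that is determined by the transcript satisfies
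\begin{equation}\label{eq:cone}
 \E\norm{\Pi_S\bm x_j}\le\E a_j+\omega,\qquad1\le j<L .
\end{equation}

We claim that after $r$ rounds, $\E a_j\le2r\omega$ for all $j>r$. For $r=0$ all $a_j$ vanish.
Assume the claim for $r$, and let $j>r+1$.
In the first half of the next round, the new $U_j$ is determined by the previous transcript.
Then \eqref{eq:cone} with index $j-1$ bounds the new $\E a_j$ by $(2r+1)\omega$.
In the second half, the new $V_j$ is determined by the previous transcript.
Then \eqref{eq:cone} with index $j$ adds at most $\omega$. This proves the claim.

After the last round, say round $r\le c_3L$, let $S_j$ be the span of the $j$-th components of the queried multipliers.
Then $\Lambda\subseteq S_0\oplus\dots\oplus S_{L-1}$.
Using $\norm{\Pi_{S_j}\bm x_j}\le1$ for all $j$ and \eqref{eq:cone} for $j>r$, we get
\[
 \E\norm{\Pi_\Lambda\bk}^2\le\frac1L\sum_{j=0}^{L-1}\E\norm{\Pi_{S_j}\bm x_j}\le\frac{r+1}L+(2r+1)\omega .
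\]
This is at most $c_*^2/100$ when $c_3$ is small and $c_4$ and $L$ are large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), apply Proposition~\ref{prop:reduction} to Lemma~\ref{lem:work} with $k=\lfloor(2\cdot10^5\epsilon)^{-2}\rfloor$ and $N=r=\lfloor c_2p\rfloor$.
Then $N=\Theta(\epsilon^{-5/2})$ and $n,m=\cO(p^2)=\cO(\epsilon^{-5})$.
For (b), apply it to Lemma~\ref{lem:depth} with $L=\lfloor(2\cdot10^5\epsilon)^{-1}\rfloor$ and $r=\lfloor c_3L\rfloor$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:solutions}]
By \eqref{eq:saddle}, an $\epsilon$-solution $\bm X$ satisfies $|\ip{\bm C}{\bm X}-f_\star|\le\epsilon$.
Sample $\lceil100\epsilon^{-2}\rceil$ unit eigenvectors $\bm u$ of $\bm X$, with probabilities equal to their eigenvalues, and average $\bm u^\top\bm C\bm u$.
This takes one more round.
By Chebyshev's inequality, the average is within $2\epsilon$ of $f_\star$ with probability at least $\frac23\cdot0.99>\frac35$.
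Theorem~\ref{thm:lower} with accuracy $2\epsilon$ gives the first statement, since the added cost is of lower order than both bounds.

For the second statement, use the family of Lemma~\ref{lem:work} with $k=\lfloor(2\epsilon)^{-2}\rfloor$, so that $\epsilon\le\delta/2$.
Take $\bm C=\bm C_0$, $\cA=\cA_0$, $\bm b=\bm 0$ and $\cK=\{\bm X:\norm{\bm X}_F\le\delta\}$.
The matrix $\bm P/k$ is feasible with objective value $0$, and $g(\bm 0)=0$.
So $\bl_\star=\bm 0$ is optimal, and the instance is normalized whenever $\norm{\bm C_0}\le1$.
When \eqref{eq:gap} also holds, every $\epsilon$-solution satisfies $\ip{\bm P}{\bm X}\ge1/2$ and $\norm{\bm X}_F\le2\delta$.
Hence $\ip{\bk}{\bm X}/\norm{\bm X}_F\ge1/4>c_*$.
One more query, with multiplier $\bm X$, would give $\norm{\Pi_\Lambda\bk}>c_*$ with probability at least $0.66$.
By Lemma~\ref{lem:work}, the algorithm must have made more than $c_2p-1=\Omega(\epsilon^{-5/2})$ queries.
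\end{proof}

\end{document}
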